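# Uniform Concentration for Networked Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Training examples that share objects are dependent. Wang, Guo and Ramon showed that when such examples are weighted by a fractional matching $w$, the average of one real function obeys the classical tail bounds with sample size $|w|$. A learner, however, has to compare many functions at once. We prove that the same bounds, with the same exponents, hold for the supremum over any bounded class whose worst-case Rademacher complexity decays polynomially. The deviation threshold increases by a complexity term, which vanishes for a single function and depends on the network only through $|w|$. We deduce dimension-free inequalities for networked vectors in Banach spaces and sample error bounds that need no covering numbers.

## 1 Introduction

In ranking, recommendation and other tasks on relational data, an example is assembled from several objects, and one object can occur in many examples. Wang, Guo and Ramon (2017) describe such a sample by a hypergraph $G$. Their main theorem gives Bennett, Bernstein and Hoeffding type inequalities for an average weighted by a fractional matching $w$. The sample size in these inequalities is the total weight $|w|$, whose largest possible value is the fractional matching number $\nu_G^*$.

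That theorem concerns one function. It is applied to a hypothesis space through a union bound over a cover in the supremum norm, and even a ball of linear predictors in a Hilbert space has no finite cover of small radius. For independent data, symmetrization and Talagrand's inequality remove this difficulty. For networked data, Talagrand's inequality with sample size $|w|$ is false (Example 2).

We show that the scalar theorem nevertheless has a uniform version. Our contributions are the following.

- We extend the exponential inequality behind the scalar theorem to suprema (Lemma 5). Hyperedge sizes and vertex degrees are unrestricted.
- We obtain all three tail bounds uniformly over a class, with unchanged right-hand sides (Theorem 6). In the Bernstein and Hoeffding bounds, the threshold moves by a constant multiple of the distribution-free error bound for $|w|$ independent examples. In the Bennett bound, the multiple depends on the deviation.
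- We show that the Rademacher type of a Banach space controls networked sums as it controls independent ones, and give a tail bound in terms of the weak variance (Theorem 8).
- We bound the sample error of weighted empirical risk minimization over classes that need not be compact (Theorem 9).

### 1.1 Related work

The scalar exponential inequality is a form of the generalized Hölder inequality of Finner (1992). Gavinsky et al. (2015) derive tail bounds for read-$k$ families from its entropy counterpart, Shearer's lemma. Pelekis et al. (2017) give further scalar results. Wang et al. (2018) improve the risk bounds for ordinary graphs, still using covers in the supremum norm.

Another line of work starts from the decomposition of Janson (2004). It yields Rademacher bounds (Usunier et al., 2006) and inequalities of Talagrand type (Ralaivola and Amini, 2015; Shao and Wu, 2025). Zhang and Amini (2022) give a survey. These results allow distribution-dependent complexities, but their effective sample size is $n/\chi_G^*$, where $n$ counts the examples and $\chi_G^*$ is the fractional hyperedge-chromatic number. This ratio is at most $\nu_G^*$, and can equal $1$ while $\nu_G^*$ is arbitrarily large.

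For independent data, the counterparts of our tail bounds are due to Talagrand (1996) and Bousquet (2002). The form of Lemma 5 is that of the inequality
$$\log\mathbb E\exp\sup_t\big(g_t-\tfrac12\mathbb Eg_t^2\big)\le\mathbb E\sup_tg_t$$
for centered Gaussian processes (McMullen, 1991; Vitale, 1996). Augeri (2021) proves a related bound on the discrete cube. When the features are fair bits, the theorem of Ivanisvili et al. (2020) bounds networked sums in a space of given type, but applying it costs a factor that grows with the hyperedge size.

Our proof borrows three ideas: approximation of an average by sampling, due to Maurey (Pisier, 1981); conditioning on a random number of sampled coordinates (Montanari, 2008; Raghavendra and Tan, 2012); and the chain-rule proof of Shearer's lemma. We combine them in an iteration that doubles the effective sample size in every round and loses nothing in the entropy bound.

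## 2 Model

### 2.1 Networked examples

Let $G$ have vertex set $V=\{1,\dots,m\}$ and nonempty hyperedges $e_1,\dots,e_n$. The vertices carry independent features $X_1,\dots,X_m$ with joint law $P$. We write $X_S=(X_v)_{v\in S}$.

**Definition 1 (Networked variables and fractional matchings).** Random variables $Z_1,\dots,Z_n$ in a measurable space $\mathcal Z$ are *$G$-networked* if each $Z_i$ is a measurable function of $X_{e_i}$. A vector $w\ge0$ is a *fractional matching* if $\sum_{i:v\in e_i}w_i\le1$ for all $v$. We put $|w|=\sum_iw_i$ and assume $|w|>0$.

Label noise that is independent given the features fits this definition. It suffices to give each hyperedge a private vertex holding its noise, which does not change the set of fractional matchings.

The operator $\mathbb E_S$ keeps $X_S$ fixed and integrates the other features under $P$. By independence,
$$\mathbb E_U\mathbb E_S=\mathbb E_{S\cap U}.\tag{1}$$

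### 2.2 Complexity assumption

Throughout, $\eta_1,\eta_2,\dots$ are independent uniform signs. Every function class is assumed to have a countable subclass whose pointwise sequential limits include the whole class. The suprema below can therefore be taken over countable sets.

**Definition 2 (Type of a class).** Let $1<p\le2$ and let $\tau:\mathcal Z\to[0,A]$ be measurable. A class $\mathcal F$ of real functions on $\mathcal Z$ has *type $(p,\tau)$* if, for all $k$ and all $z_1,\dots,z_k\in\mathcal Z$,
$$\mathbb E_\eta\sup_{f\in\mathcal F}\sum_{l=1}^k\eta_lf(z_l)\le\Big(\sum_{l=1}^k\tau(z_l)^p\Big)^{1/p}.$$
When $\tau\equiv A$ we speak of *type $(p,A)$*.

Type $(p,A)$ says that the worst-case Rademacher complexity on $k$ points is at most $Ak^{1/p-1}$. It does not involve the network.

We use the contraction principle in the following form (Ledoux and Talagrand, 1991; Shalev-Shwartz and Ben-David, 2014, Lemma 26.9). If $\phi_1,\dots,\phi_k$ are $L$-Lipschitz on an interval containing all coordinates of a bounded set $T\subset\mathbb R^k$, then
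$$\mathbb E_\eta\sup_{t\in T}\sum_l\eta_l\phi_l(t_l)\le L\,\mathbb E_\eta\sup_{t\in T}\sum_l\eta_lt_l.\tag{2}$$

**One function.** *A class with a single member has type $(2,0)$.* ◆

**Linear and kernel predictors.** *On the unit ball of a separable Hilbert space, the functions $\langle h,\cdot\rangle$ with $\|h\|\le A$ have type $(2,A)$, since $\mathbb E\|\sum_l\eta_lz_l\|\le\sqrt k$. By (2), composing them with an $L$-Lipschitz loss gives type $(2,LA)$.* ◆

**Norms.** *A Banach space has Rademacher type $p$ with constant $T_p$ if $\mathbb E\|\sum_l\eta_lz_l\|\le T_p(\sum_l\|z_l\|^p)^{1/p}$ for every finite sequence. On a bounded subset of such a space, the functionals of norm at most one have type $(p,T_p\|\cdot\|)$.* ◆

## 3 Uniform deviations, intuition, and examples

The quantity we study is
$$\mathcal D=\sup_{f\in\mathcal F}\frac1{|w|}\sum_{i=1}^nw_i\big(f(Z_i)-\mathbb Ef(Z_i)\big).$$

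**Example 1 (Colorings and covers can both fail).** Let $G$ be a projective plane of order $\kappa$, with $n=\kappa^2+\kappa+1$ lines. The weights $w_i=1/(\kappa+1)$ give $|w|>\kappa$. Any two lines meet, so $n/\chi_G^*=1$.

Let $\mathcal F$ be the unit ball of linear functionals, acting on the unit ball of $\ell_2$. Its covering numbers in the supremum norm are infinite at small radii. Thus neither the coloring method nor the union bound shows that $\mathcal D\to0$. Theorem 6 gives $\mathbb E\mathcal D=O(\kappa^{-1/2})$, and the same holds after composition with a bounded Lipschitz loss.

For independent data, $\mathcal D$ concentrates around its mean. The next example shows why we use a distribution-free quantity in place of the mean.

**Example 2 (Talagrand's inequality fails).** For every constant $C$ there are networked variables on the same planes, and finite classes of $\{0,1\}$-valued functions, such that
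$$\liminf_{\kappa\to\infty}\Pr\Big(\mathcal D\ge C(\mathbb E\mathcal D+\mathbb E\mathcal D')+\tfrac12\Big)>0.$$
Here $\mathcal D'$ is the uniform deviation of $\lceil|w|\rceil$ independent examples drawn from the average law of the $Z_i$. The construction is in Appendix A.

The intuition for our positive result is as follows. Sample fewer than $|w|$ hyperedges with probabilities proportional to $w$, and let $U$ be their union. Given the features, this is an independent sample, so it approximates the weighted average uniformly over $\mathcal F$. The weighted average is therefore nearly a function of $X_U$, and integrating out the other features changes it little.

After this integration, example $i$ depends only on $e_i\cap U$. Averaging over $U$ gives a new networked average whose effective sample size is twice as large. Repeating the operation leads to a constant, and the errors form a geometric series.

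## 4 New concentration inequalities

### 4.1 Fractional matching schemes for function classes

We prepare the main result (Theorem 6) with three lemmas. The first two use standard arguments and are proved in Appendix B.

Let $Q$ be a law of the features with a bounded density $q$ with respect to $P$. Write $[v]=\{1,\dots,v\}$ and
$$q_S=\mathbb E_Sq,\qquad D(S)=\mathbb E_Q\log q_S,\qquad d_v=D([v])-D([v-1]).$$
Then $D(\emptyset)=0$, and $K:=D(V)=\sum_vd_v$ is the relative entropy of $Q$ with respect to $P$.

**Lemma 3.**

(a) *If $U\subseteq S$ and $h\ge0$ is a function of $X_S$ with $\mathbb E_Uh\le1$, then $\mathbb E_Q\log h\le D(S)-D(U)$.*

(b) *All $d_v$ are nonnegative, and $D(S)\le\sum_{v\in S}d_v$ for every $S$.*

We write $\mathbf E$ for expectation over auxiliary randomness, with the features held fixed. For a measure $\gamma$ we write $\gamma(h)=\int h\,d\gamma$. For a function $\psi$ on a finite class, $\operatorname{osc}\psi=\max\psi-\min\psi$.

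**Lemma 4.** *Let $\mathcal F$ be finite, of type $(p,\tau)$, with all values in one interval of length $b$. Let $\gamma,\gamma_1,\gamma_2,\dots$ be i.i.d. random probability measures on $\mathcal Z$, drawn from a finite list. Put*
$$\psi(f)=\mathbf E\log\gamma(e^f),\qquad \hat\psi_0=0,\qquad \hat\psi_l(f)=\frac1l\sum_{r=1}^l\log\gamma_r(e^f).$$
*Then, for every $k\ge1$,*
$$\frac1k\sum_{l=0}^{k-1}\mathbf E\operatorname{osc}(\hat\psi_l-\psi)\le4p\,e^b\,k^{1/p-1}\big(\mathbf E\gamma(\tau^p)\big)^{1/p}.$$

The third lemma is the central step. Set
$$c_p=\frac{4p}{1-2^{1/p-1}},\qquad\text{so that }c_2<28.$$

**Lemma 5.** *Let $Z_1,\dots,Z_n$ be $G$-networked and let $w$ be a fractional matching. Let $\mathcal F$ have type $(p,\tau)$, where $\tau\le A$, with all values in one interval of length $b$. Define*
$$W=\sup_{f\in\mathcal F}\sum_{i=1}^nw_i\Big(f(Z_i)-\log\mathbb Ee^{f(Z_i)}\Big).$$
*For every $Q$ as above,*
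$$\mathbb E_QW\le K+c_pe^b\,\Theta^{1/p},\qquad \Theta=\min\Big\{A^p|w|,\ 2\sum_iw_i\mathbb E\tau(Z_i)^p+A^pK\Big\}.\tag{3}$$
*In particular,*
$$\log\mathbb Ee^W\le c_pe^bA|w|^{1/p}.\tag{4}$$

**Proof.** By monotone convergence we may assume that $\mathcal F$ is finite. Let $N=|w|$, $N_j=2^jN$ and $k_j=\lceil N_j\rceil$.

*Step 1: shrinking the hyperedges.* We define distributions $\pi_0,\pi_1,\dots$ on pairs $(i,S)$ with $S\subseteq e_i$. They do not depend on the features. The distribution $\pi_0$ gives mass $w_i/N$ to $(i,e_i)$.

Given $\pi_j$, draw independent pairs
$$(I,S),\ (I^1,S^1),\ \dots,\ (I^{k_j},S^{k_j})$$
from it. Put $U_0=\emptyset$ and $U_l=S^1\cup\dots\cup S^l$. Independently, let $L$ be uniform on $\{0,\dots,k_j-1\}$. Define $\pi_{j+1}$ as the law of $(I,S\cap U_L)$.

Let $u_j(v)$ be the probability under $\pi_j$ that $v\in S$. Since $w$ is a fractional matching, $u_0(v)\le1/N$. Also,
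$$u_{j+1}(v)=u_j(v)\Pr(v\in U_L)\le u_j(v)^2\,\frac{k_j-1}2.$$
As $k_j-1<N_j$, induction gives
$$u_j(v)\le1/N_j.\tag{5}$$
Splitting according to the first sampled set that contains $v$, we also have
$$\frac1{k_j}\Pr(v\in U_{k_j})=\frac1{k_j}\sum_{l=0}^{k_j-1}\Pr(v\in S^{l+1}\setminus U_l)=u_j(v)-u_{j+1}(v).\tag{6}$$

*Step 2: interpolation.* Define the following functions of the features:
$$g_f(i,S)=\log\mathbb E_Se^{f(Z_i)},\qquad \Psi_j(f)=\sum_{(i,S)}\pi_j(i,S)\,g_f(i,S).$$
Then $N\Psi_0(f)=\sum_iw_if(Z_i)$. By (5), the set $S$ is nonempty with $\pi_j$-probability at most $m/N_j$. Since the $g_f$ are uniformly bounded,
$$N\max_f\big(\Psi_0(f)-\Psi_j(f)\big)\longrightarrow W\tag{7}$$
uniformly in the features as $j\to\infty$.

*Step 3: the cost of one round.* Fix $j$, write $k=k_j$, and use the pairs drawn in Step 1. For $U\subseteq V$ let
$$\Psi^U(f)=\sum_{(i,S)}\pi_j(i,S)\,g_f(i,S\cap U).$$
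We have $\Psi_{j+1}=\mathbf E\Psi^{U_L}$, and hence
$$\max_f(\Psi_j-\Psi_{j+1})(f)\le\frac1k\sum_{l=0}^{k-1}\mathbf E\max_f(\Psi_j-\Psi^{U_l})(f).\tag{8}$$

Put $\hat\Psi_0=0$ and $\hat\Psi_l(f)=l^{-1}\sum_{r\le l}g_f(I^r,S^r)$. Fix $l$ and the pairs $(I^r,S^r)$, and write $U=U_l$. Both $\hat\Psi_l$ and $\Psi^U$ depend only on $X_U$. So does the maximizer $\hat f$ of $\hat\Psi_l-\Psi^U$, if ties are broken in a fixed order. The choice of $\hat f$ gives
$$\max_f(\Psi_j-\Psi^U)(f)\le(\Psi_j-\Psi^U)(\hat f)+\operatorname{osc}(\hat\Psi_l-\Psi_j).\tag{9}$$

Consider the first term on the right. For a fixed pair $(i,S)$, the function
$$h=\exp\big(g_{\hat f}(i,S)-g_{\hat f}(i,S\cap U)\big)$$
depends only on $X_{S\cup U}$. Because $\hat f$ is determined by $X_U$, identity (1) gives $\mathbb E_Uh=1$. Lemma 3(a) therefore yields
$$\mathbb E_Q(\Psi_j-\Psi^U)(\hat f)\le\sum_{(i,S)}\pi_j(i,S)\big(D(S\cup U)-D(U)\big).$$
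Now average over the sampled pairs and over $l$. The set $S\cup U_l$ has the law of $U_{l+1}$, so the right-hand side becomes
$$\frac1k\sum_{l=0}^{k-1}\mathbf E\big[D(U_{l+1})-D(U_l)\big]=\frac1k\mathbf ED(U_k)\le\sum_vd_v\big(u_j(v)-u_{j+1}(v)\big).\tag{10}$$
The inequality follows from Lemma 3(b) and (6).

For the second term of (9), fix the features. Let $\gamma_{i,S}$ be the law of $Z_i$ when $X_S$ is kept and the other features are redrawn from $P$. Then $g_f(i,S)=\log\gamma_{i,S}(e^f)$. Lemma 4 with $\gamma=\gamma_{I,S}$, followed by Jensen's inequality under $Q$, gives
$$\frac1k\sum_{l=0}^{k-1}\mathbb E_Q\mathbf E\operatorname{osc}(\hat\Psi_l-\Psi_j)\le4p\,e^bN_j^{1/p-1}\theta_j^{1/p},\tag{11}$$
where
$$\theta_j=\sum_{(i,S)}\pi_j(i,S)\,\mathbb E_Q\mathbb E_S\tau(Z_i)^p.$$

We claim that $N\theta_j\le\Theta$. Clearly $\theta_j\le A^p$, so we may assume $A>0$. Let $y=A^{-p}\,\mathbb E_S\tau(Z_i)^p\in[0,1]$. Apply Lemma 3(a) with $U=\emptyset$ and $h=e^y/\mathbb Ee^y$, and use $e^y\le1+2y$:
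$$\mathbb E_Qy\le D(S)+\log\mathbb Ee^y\le D(S)+2A^{-p}\,\mathbb E\tau(Z_i)^p.$$
Under every $\pi_j$ the index $i$ has probability $w_i/N$. By Lemma 3(b) and (5), the $\pi_j$-average of $D(S)$ is at most $K/N$. This proves the claim.

*Step 4: summing the rounds.* Combining (8)–(11) gives
$$N\,\mathbb E_Q\max_f(\Psi_j-\Psi_{j+1})(f)\le N\sum_vd_v\big(u_j(v)-u_{j+1}(v)\big)+4p\,e^b\,2^{j(1/p-1)}\Theta^{1/p}.$$
Sum over $j$. The first terms telescope to at most $N\sum_vd_vu_0(v)\le K$. The second terms sum to $c_pe^b\Theta^{1/p}$. Together with (7), this proves (3).

Finally, $W$ is bounded, so we may take $q=e^W/\mathbb Ee^W$. Then $\mathbb E_QW-K=\log\mathbb Ee^W$, and (4) follows. ∎

**Remark.** For one function we can take $A=0$, and (4) reads
$$\mathbb E\exp\Big(\sum_iw_if(Z_i)\Big)\le\prod_i\big(\mathbb Ee^{f(Z_i)}\big)^{w_i}.$$
This is the inequality of Finner used by Wang, Guo and Ramon. The coefficient of $K$ in (3) is exactly one for every class, which is why the exponents below are unchanged.

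We can now state the main result. Its derivation from (4) is in Appendix B.

**Theorem 6.** *Let $Z_1,\dots,Z_n$ be $G$-networked and let $w$ be a fractional matching. Let $\mathcal F$ have type $(p,A)$, with all values in one interval of length $2M$. Put*
$$\Delta=c_pA\,|w|^{1/p-1}.$$
*For (12) and (13), assume also that $f(Z_i)-\mathbb Ef(Z_i)\le M$ almost surely and $\operatorname{Var}f(Z_i)\le\sigma^2$ for all $f$ and $i$, where $\sigma>0$. Then, for all $\epsilon>0$,*
$$\Pr\Big(\mathcal D\ge\big(1+\tfrac{M\epsilon}{\sigma^2}\big)^2\Delta+\epsilon\Big)\le\exp\Big(-\frac{|w|\epsilon}{2M}\log\Big(1+\frac{M\epsilon}{\sigma^2}\Big)\Big),\tag{12}$$
$$\Pr\big(\mathcal D\ge e^3\Delta+\epsilon\big)\le\exp\Big(-\frac{|w|\epsilon^2}{2(\sigma^2+\frac13M\epsilon)}\Big),\tag{13}$$
$$\Pr\big(\mathcal D\ge e^4\Delta+\epsilon\big)\le\exp\Big(-\frac{|w|\epsilon^2}{2M^2}\Big).\tag{14}$$

The main theorem of Wang, Guo and Ramon is the case where $\mathcal Z=[\mu-M,\mu+M]$ and $\mathcal F$ contains only the identity, so that $\Delta=0$.

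### 4.2 The FMN and EQW schemes

Both $\Delta$ and the probabilities in Theorem 6 improve as $|w|$ grows. The FMN scheme, which takes a maximum fractional matching, therefore optimizes the bounds for all classes at once. Equal weights (EQW) are covered by taking $w_i=1/\omega_G$, where $\omega_G$ is the maximum degree.

**Corollary 7.** *Under the assumptions of Theorem 6, inequalities (12)–(14) hold with $|w|=\nu_G^*$ for the FMN weighted average, and with $|w|=n/\omega_G$ for the unweighted average.*

### 4.3 Vector-valued statistics

For vectors, the second bound on $\Theta$ in (3) lets the complexity term depend on the moments of the summands.

**Theorem 8.** *Let $B$ be a separable Banach space of type $p\in(1,2]$ with constant $T_p$. Let $\xi_1,\dots,\xi_n$ be centered $G$-networked vectors in $B$, and let $w$ be a fractional matching. Suppose that $s=\sum_iw_i\mathbb E\|\xi_i\|^p$ is finite. Then*
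$$\mathbb E\Big\|\sum_iw_i\xi_i\Big\|\le c_pT_p(2s)^{1/p}.\tag{15}$$
*Suppose also that $\|\xi_i\|\le M$, and let $\sigma_w^2=\sup_{f\in B^*,\,\|f\|\le1}\sum_iw_i\mathbb Ef(\xi_i)^2$. For every $t>0$, with probability at least $1-e^{-t}$,*
$$\Big\|\sum_iw_i\xi_i\Big\|\le\sigma_w\sqrt{2t}+\frac{Mt}3+e^6c_pT_p\,(2s+M^pt)^{1/p}.\tag{16}$$

The type assumption is necessary. With disjoint hyperedges, unit weights and $\xi_i=\eta_iz_i$, an inequality of the form (15) is the definition of type $p$. Thus such an inequality holds on all networks exactly when it holds for independent sums.

## 5 Application of the new inequalities: Learning without covering numbers

Let $Z_i=(x_i,y_i)$ be $G$-networked examples with a common law $\rho$, and let $\mathcal E(f)=\int(f(x)-y)^2\,d\rho$. Take a maximum fractional matching $w$. Let $f_Z$ be a measurable minimizer of $\sum_iw_i(f(x_i)-y_i)^2$ over a hypothesis space $\mathcal H$.

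**Theorem 9.** *Suppose that $\mathcal H$ has type $(p,A)$, and that $|f(x)-y|\le M$ for all $f\in\mathcal H$ and $(x,y)\in\mathcal Z$. For every fixed $f^*\in\mathcal H$ and every $\epsilon>0$,*
$$\Pr\Big(\mathcal E(f_Z)-\mathcal E(f^*)\ge2e^4c_pMA\,(\nu_G^*)^{1/p-1}+\epsilon\Big)\le\exp\Big(-\frac{\nu_G^*\epsilon^2}{2M^4}\Big).$$

For predictors of bounded norm with a bounded kernel and bounded labels, the sample error is thus $O\big(\sqrt{\log(e/\delta)/\nu_G^*}\big)$ with probability $1-\delta$, on every hypergraph and in every dimension.

The corresponding bound of Wang, Guo and Ramon requires a compact convex class and contains its covering number. When that number is small, their proof gives an exponent linear in $\epsilon$, which Theorem 9 does not supersede.

## 6 Concluding remarks

The fractional matching number remains a valid effective sample size when one function is replaced by a class of type $p>1$, or a real variable by a vector in a space of such a type. The scalar tail exponents survive this passage, although concentration around the expected supremum does not.

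We have not optimized the constants in the complexity term. We also do not know whether the factor $e^b$ in (4) is needed. Removing it would remove the factor $(1+M\epsilon/\sigma^2)^2$ from (12).

## Appendix A. Proofs Omitted from Section 3

**Construction for Example 2.** Use the plane and weights of Example 1. Let the features be uniform on $\{1,\dots,2\kappa^3\}$, and let $Z_i=(i,X_{e_i})$. Fix $t>0$. Let $\mathcal A$ be the set of feature assignments with at least $n/2+t\sqrt n$ even entries. The class consists of the functions
$$f_y(i,z)=\mathbf 1\{z=y_{e_i}\},\qquad y\in\mathcal A.$$
Each has mean $(2\kappa^3)^{-\kappa-1}$.

If $X\in\mathcal A$, the choice $y=X$ gives $\mathcal D=1-o(1)$. By the central limit theorem, $\Pr(X\in\mathcal A)\to\Pr(g\ge2t)>0$, where $g$ is standard normal.

To bound $\mathbb E\mathcal D$, fix a set of $d$ points and let $Y$ count those on a uniformly random line. Then $\mathbb EY=a:=d/|w|$. Since $|w|^2\le n$, we have $\mathbb EY(Y-1)=d(d-1)/n\le a^2$. The Cauchy–Schwarz inequality gives $\Pr(Y=0)\le1/(1+a)$.

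If $X$ has $R$ even entries, every $y\in\mathcal A$ differs from $X$ in at least $(n/2+t\sqrt n-R)_+$ points. Moreover, $f_y(Z_i)=1$ only if $e_i$ avoids all these points. As $|w|/\sqrt n\to1$, we get
$$\limsup_{\kappa\to\infty}\mathbb E\mathcal D\le\mathbb E\frac1{1+(t-g/2)_+}.$$
The right-hand side tends to zero as $t\to\infty$.

Finally, consider $\lceil|w|\rceil=\kappa+1$ independent examples. Any two of their lines meet. One function $f_y$ can equal $1$ on both examples only if their independent features agree at a common point. Hence
$$\mathbb E\mathcal D'\le\frac1{\kappa+1}+\binom{\kappa+1}2\frac1{2\kappa^3}\longrightarrow0.$$
Choose $t$ so that $C(\mathbb E\mathcal D+\mathbb E\mathcal D')<1/4$ for all large $\kappa$. For large $\kappa$, the event in Example 2 then contains $\{X\in\mathcal A\}$. ∎

## Appendix B. Proofs Omitted from Section 4

**Proof of Lemma 3.** Each $q_S$ is positive $Q$-almost surely. Its logarithm is $Q$-integrable because $q_S\log q_S$ is bounded. Jensen's inequality gives
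$$\mathbb E_Q\log\frac{hq_U}{q_S}\le\log\mathbb E_Q\frac{hq_U}{q_S}\le\log\mathbb E[hq_U]=\log\mathbb E[q_U\mathbb E_Uh]\le0,$$
which is (a). Taking $h=1$ shows that $d_v\ge0$.

For $v\in S$, let $h=q_{S\cap[v]}/q_{S\cap[v-1]}$, with $h=0$ where the denominator vanishes. By (1), $\mathbb E_{[v-1]}h\le1$. Part (a), applied to $[v-1]\subseteq[v]$, gives
$$D(S\cap[v])-D(S\cap[v-1])\le d_v.$$
Summing over $v\in S$ proves (b). ∎

**Proof of Lemma 4.** Let the values lie in $[a,a+b]$, and put $\theta=\mathbf E\gamma(\tau^p)$. The logarithm is $e^{-a}$-Lipschitz on $[e^a,e^{a+b}]$, and the exponential is $e^{a+b}$-Lipschitz on $[a,a+b]$.

Fix $\gamma_1,\dots,\gamma_l$ and draw independent points $z_r\sim\gamma_r$. Using (2), Jensen's inequality, and (2) again,
$$\begin{aligned}
\mathbb E_\eta\max_f\sum_{r\le l}\eta_r\log\gamma_r(e^f)
&\le e^{-a}\,\mathbb E_\eta\max_f\sum_{r\le l}\eta_r\gamma_r(e^f)\\
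&\le e^{-a}\,\mathbb E_{z,\eta}\max_f\sum_{r\le l}\eta_re^{f(z_r)}\\
&\le e^b\,\mathbb E_{z,\eta}\max_f\sum_{r\le l}\eta_rf(z_r).
\end{aligned}$$
By the type assumption and Jensen's inequality, the $\mathbf E$-average of the last expression is at most $e^b(l\theta)^{1/p}$.

Symmetrization applies because the $\gamma_r$ are i.i.d. Used once for the maximum and once for the minimum, it gives
$$\mathbf E\operatorname{osc}(\hat\psi_l-\psi)\le4e^b\theta^{1/p}\,l^{1/p-1}\qquad(l\ge1).$$
For $l=0$,
$$\operatorname{osc}\psi\le\mathbf E\operatorname{osc}_f\log\gamma(e^f)=2\,\mathbf E\,\mathbb E_\eta\max_f\eta_1\log\gamma(e^f)\le2e^b\theta^{1/p}.$$
The function $x^{1/p-1}$ is convex, and is at least $1$ on $(0,\frac12]$. Therefore
$$\frac12+\sum_{l=1}^{k-1}l^{1/p-1}\le\int_0^{k-1/2}x^{1/p-1}\,dx\le p\,k^{1/p}.$$
Summing the bounds over $l$ and dividing by $k$ finishes the proof. ∎

The remaining proofs use two classical estimates for a centered real variable $Y$ and $\lambda>0$ (Boucheron et al., 2013, Chapter 2). If $Y$ lies in an interval of length $2M$, then
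$$\log\mathbb Ee^{\lambda Y}\le\lambda^2M^2/2.\tag{17}$$
If $Y\le M$, then
$$\log\mathbb Ee^{\lambda Y}\le\frac{\mathbb EY^2}{M^2}\big(e^{\lambda M}-1-\lambda M\big).\tag{18}$$
For $\lambda M<3$, the right-hand side of (18) is at most $\lambda^2\mathbb EY^2/\big(2(1-\lambda M/3)\big)$.

**Proof of Theorem 6.** Suppose that $\log\mathbb Ee^{\lambda(f(Z_i)-\mathbb Ef(Z_i))}\le\varphi(\lambda)$ for all $f$ and $i$. The class $\lambda\mathcal F$ has type $(p,\lambda A)$, and its values lie in an interval of length $2\lambda M$. For this class, $W\ge|w|(\lambda\mathcal D-\varphi(\lambda))$. Inequality (4) and Markov's inequality give
$$\Pr\big(\mathcal D\ge e^{2\lambda M}\Delta+\epsilon\big)\le\exp\big(-|w|(\lambda\epsilon-\varphi(\lambda))\big).\tag{19}$$

For (14) we may assume $\epsilon\le2M$, since $\mathcal D\le2M$. Use (17) and $\lambda=\epsilon/M^2$, for which $2\lambda M\le4$.

For the other two bounds use (18). With $u=M\epsilon/\sigma^2$ and $x=\lambda M$, we have
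$$\lambda\epsilon-\varphi(\lambda)=\frac{\sigma^2}{M^2}\big(xu-e^x+1+x\big).$$
At $x=\log(1+u)$ the bracket equals $h(u)=(1+u)\log(1+u)-u$. The standard inequality $h(u)\ge\frac u2\log(1+u)$ gives (12).

For (13) take $x=\min\{\log(1+u),\frac32\}$, so that $e^{2\lambda M}\le e^3$. It remains to show that the bracket is at least $3u^2/(6+2u)$. For $u\le e^{3/2}-1$ this is the standard inequality $h(u)\ge3u^2/(6+2u)$. Beyond that point the bracket is linear in $u$ with slope $\frac32$, while
$$\frac{d}{du}\,\frac{3u^2}{6+2u}=\frac32\Big(1-\frac9{(3+u)^2}\Big)<\frac32.$$
The bound therefore holds for all $u$. ∎

**Proof of Theorem 8.** Let $\mathcal F$ be a countable subset of the dual unit ball with $\sup_{f\in\mathcal F}f(z)=\|z\|$ for all $z$. Let $\mathcal Z$ be the ball of radius $M$. On $\mathcal Z$, the class $\lambda\mathcal F$ has type $(p,\lambda T_p\|\cdot\|)$, with $A=\lambda T_pM$ and $b=2\lambda M$.

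For (15), let $M$ be arbitrary and put $Z_i=\xi_i\mathbf 1\{\|\xi_i\|\le M\}$. Apply (3) with $Q=P$, use (17), and divide by $\lambda$:
$$\mathbb E\Big\|\sum_iw_i(Z_i-\mathbb EZ_i)\Big\|\le\frac{\lambda|w|M^2}2+e^{2\lambda M}c_pT_p(2s)^{1/p}.$$
Let $\lambda\to0$, and then $M\to\infty$ using dominated convergence.

For (16), write $\Sigma=\sum_iw_i\xi_i$ and let $r$ be the right-hand side. Suppose that $\Pr(\|\Sigma\|>r)>e^{-t}$, and let $Q$ be $P$ conditioned on this event. Then $K<t$ and $\mathbb E_Q\|\Sigma\|>r$. On the other hand, for $0<\lambda<3/M$, inequalities (3) and (18) give
$$\mathbb E_Q\|\Sigma\|\le\frac t\lambda+\frac{\lambda\sigma_w^2}{2(1-\lambda M/3)}+e^6c_pT_p(2s+M^pt)^{1/p}.$$
Substitute $1/\lambda=M/3+y$ with $y>0$. The first two terms become $Mt/3+ty+\sigma_w^2/(2y)$, whose infimum is $Mt/3+\sigma_w\sqrt{2t}$. Thus $\mathbb E_Q\|\Sigma\|\le r$, a contradiction. ∎

## Appendix C. Proofs Omitted from Section 5

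**Proof of Theorem 9.** Consider the functions
$$\ell_f(x,y)=(f^*(x)-y)^2-(f(x)-y)^2,\qquad f\in\mathcal H.$$
Their values lie in $[-M^2,M^2]$. The first square does not depend on $f$, so it does not affect Rademacher averages. For each $y$, the map $a\mapsto-\min\{(a-y)^2,M^2\}$ is $2M$-Lipschitz. By (2), the class $\{\ell_f\}$ has type $(p,2MA)$.

The weighted average of $\ell_{f_Z}$ is nonnegative, and $\int\ell_f\,d\rho=\mathcal E(f^*)-\mathcal E(f)$. Hence $\mathcal E(f_Z)-\mathcal E(f^*)\le\mathcal D$ for this class. Apply (14) with $M^2$ in place of $M$ and $2MA$ in place of $A$. ∎
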